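\documentclass{article}
\usepackage{amsmath,amssymb}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\eps{\varepsilon}
\def\pE{\widetilde{\mathbb E}}
\def\Max{\textsc{Max}}
\def\Min{\textsc{Min}}
\def\XOR{\mathrm{XOR}}
\def\HULL{\mathrm{HULL}}
\def\LS{\mathrm{LS}}
\def\one{\mathbf 1}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\proof}{\noindent {\bf Proof}~~}
\newcommand{\proofof}[1]{\noindent {\bf Proof of Theorem~\ref{#1}}~~}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Exponential Lower Bounds for Stochastic Games and Convex Programs with Monotone Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let every local reward of a two-person zero-sum stochastic mean payoff game be a nondecreasing function of one input bit. Comparing the value with a threshold then defines a monotone Boolean function. We show that such a game needs more than $2^{\nu^{1/11}}$ moves to recognize the unsolvable systems of three-variable parity equations in $\nu$ variables, for large $\nu$, even with simultaneous actions and arbitrary real data. For games with perfect information, the same bound holds for a function that has a monotone linear program of linear size. So the softmax reduction from these games to convex programming has no efficient monotone converse. The bound for parity equations also holds for monotone linear programs, and for monotone convex programs whose constraints have dimension at most $\nu^{1/12}$, with no assumption on the coefficients or on a gap. As a by-product, we obtain an exponential lower bound on the length of dag-like Lov\'asz--Schrijver refutations.
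\end{abstract}

\section{Introduction}

A two-person zero-sum \emph{stochastic game} is played on a finite set $V$ of positions. At a position $v$, the players \Max\ and \Min\ simultaneously pick actions $a$ and $a'$ from finite nonempty sets, and the play continues from $u$ with probability $p(v,a,a',u)$. A quadruple $e=(v,a,a',u)$ with $p(e)>0$ is a \emph{move}, and $E$ is the set of moves. Each move has a local reward $r(e)\in\RR$. The payoff to \Max\ is the lower limit of the expected average reward, and $\mu(v)$ denotes the value of the game started at $v$. In a game with perfect information, or \emph{BWR-game} \cite{GKK88}, the moves are the arcs of a digraph. The arc leaving a position is selected by \Min\ (black positions), by \Max\ (white positions), or by chance (random positions).

We ask what can be expressed by a small game. Fix the positions, actions and probabilities, and let the rewards depend on a $0/1$ input vector $\xi$ by
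\[
r_\xi(e)=r_0(e)+r_1(e)\,\xi_{\iota(e)},\qquad r_1(e)\ge0 .
\]
We call this a \emph{monotone game}. It \emph{computes} a Boolean function $f$ if there are a position $v_0$ and a threshold $\theta$ such that $f(\xi)=1$ exactly when $\mu_\xi(v_0)\ge\theta$. All numbers may be arbitrary reals, and only the moves are counted. A monotone circuit is a special case: OR-gates are white, AND-gates are black, and an input is a loop with reward $\xi_\iota$.

Similarly, a \emph{monotone convex program} of \emph{dimension} $k$ is a finite list of constraints $L_j(s)\in K_j$ on a real vector $s$ of any length. Here $L_j$ is an affine map into $\RR^k$, and $K_j\subseteq\RR^k$ is convex. A constraint may carry a label $\iota$, in which case it is dropped when $\xi_\iota=1$. The program computes $f$ if the remaining constraints are feasible exactly when $f(\xi)=1$. Linear programs have dimension one. In particular, a system $As\le h+B\xi$ with $B\ge0$ fits the definition: replace $\xi_\iota$ by a variable $s'_\iota\le1$, and add the constraint $s'_\iota\le0$ with label $\iota$.

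\medskip

The two models are linked by the softmax. Schewe \cite{Sch09} wrote deterministic mean payoff games as linear programs with very large coefficients. Boros, Elbassioni, Gurvich and Makino \cite{BEGM16} treated BWR-games: after the potentials are exponentiated, a maximum is approximated by a sum, and a random position becomes a geometric mean. If one adds a variable for each move and splits the means into binary ones, their construction turns a monotone BWR-game into a monotone convex program of dimension three. A related reduction to semidefinite programming is given in \cite{BLS24}. BWR-games have recently been solved in polynomial time \cite{Ope26}, and the values of general stochastic games can be approximated in polynomial time \cite{ACIT26}. These algorithms do not tell which monotone properties a small game can express, nor whether the reduction of \cite{BEGM16} can be reversed monotonically.

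Superpolynomial lower bounds are known for monotone circuits \cite{Raz85}, for monotone real circuits \cite{Pud97,GGKS20}, and for monotone span programs (see \cite{PR18}). The arguments for circuits proceed along an acyclic order of the gates, which a game does not have. Monotone linear programs were introduced by Oliveira and Pudl\'ak \cite{OP19}. They simulate both monotone circuits and real monotone span programs, and the problem of proving superpolynomial lower bounds for them was raised in \cite{OP19,Hru20}. Hrube\v s \cite{Hru20} related it to the nonnegative rank of a matrix $M_f-\eps J$ for arbitrarily small $\eps>0$, where $J$ is the all-ones matrix (see Remark~\ref{r-rank}). The lower bounds for linear relaxations in \cite{CLRS16,KMR17} rest on approximations with an additive error, and apply only when $\eps$ exceeds that error. Programs obtained by exponentiation come with no such guarantee.

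\subsection*{Main results}

We use two monotone functions, both computable in polynomial time. The function $\XOR_\nu$ of \cite{GKRS19} has an input bit for every equation $t_it_jt_l=\pm1$ in three distinct variables among $t_1,\dots,t_\nu\in\{-1,1\}$. It equals $1$ if the selected equations have no common solution. The function $\HULL_\nu$ has an input bit for every vector in $\{-1,0,1\}^\nu$ with exactly $30$ nonzero entries. It equals $1$ if the origin is in the convex hull of the selected vectors. Throughout, $\nu$ is sufficiently large.

\begin{theorem}\label{t-games}
Every monotone stochastic game computing $\XOR_\nu$ has more than $2^{\nu^{1/11}}$ moves.
\end{theorem}

\begin{theorem}\label{t-bwr}
Every monotone BWR-game computing $\HULL_\nu$ has more than $2^{\nu^{1/11}}$ moves. On the other hand, $\HULL_\nu$ is computed by a monotone linear program whose number of constraints is linear in the number of inputs.
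\end{theorem}

\begin{theorem}\label{t-convex}
Every monotone convex program of dimension at most $\nu^{1/12}$ computing $\XOR_\nu$ has more than $2^{\nu^{1/11}}$ constraints.
\end{theorem}

Theorem~\ref{t-convex} solves the above problem on linear programs. It also covers the three-dimensional second-order, power and exponential cones, and hence the programs of \cite{BEGM16}.

The proof of Theorem~\ref{t-games} applies to the Lov\'asz--Schrijver proof system $\LS_+$ \cite{LS91} as well; we recall its definition in Section~\ref{s-xor}. Exponential bounds are known for tree-like refutations \cite{PS12} and for a restricted form of the cuts \cite{Das05}. To our knowledge, no unconditional superpolynomial bound was known for dag-like refutations of CNF formulas, even without the semidefinite rule; see \cite{Pud99,OP19}.

\begin{theorem}\label{t-ls}
There is an unsatisfiable CNF formula with at most $2\nu$ variables and $O(\nu^3)$ clauses, all of whose dag-like $\LS_+$ refutations have more than $2^{\nu^{1/11}}$ lines, even if arbitrary real coefficients are allowed.
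\end{theorem}

The proofs have three ingredients. (i) A rescaling removes the effect of large coefficients (Section~\ref{s-scale}). It is a variant of the normalization of Barthe and Forster \cite{Bar98,For02}, and for one-dimensional spaces it is a soft version of the balanced points of \cite{CLY24}. After it, nonnegative functions are approximated by shallow decision trees, in the spirit of \cite{CLRS16,GLMWZ16,KMR17}. (ii) An orthogonal projection makes the approximation \emph{exact} (Section~\ref{s-exact}). This is the main new step. Its dimension count is akin to Smolensky's argument \cite{Smo87} and to the rank method of \cite{PR18}. (iii) The exponential substitution of \cite{Sch09,BEGM16} collapses a network of local inequalities, with or without cycles, into a single identity (Section~\ref{s-xor}). The base may be as large as we like, since (i) and (ii) do not depend on the size of the numbers.

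\section{Discounted values and pattern matrices}\label{s-pre}

\begin{theorem}[\cite{Sha53,MN81}]\label{t-disc}
For every stochastic game and $\lambda\in(0,1)$ there is a unique $w\in\RR^V$ such that, for each $v$, the number $w(v)$ is the value of the matrix game whose $(a,a')$-entry is
\[
\sum_{e=(v,a,a',u)\in E}p(e)\bigl((1-\lambda)r(e)+\lambda w(u)\bigr).
\]
Moreover, $w\to\mu$ as $\lambda\to1$.
\end{theorem}

Suppose that a monotone game computes $f$. As there are finitely many inputs, we can fix $\lambda\in(0,1)$ and $\delta>0$ such that the discounted values satisfy
\begin{equation}\label{e-gap}
w_\xi(v_0)-w_\zeta(v_0)\ge\delta\qquad\text{whenever } f(\xi)=1,\ f(\zeta)=0 .
\end{equation}
We will need no bound on $\lambda$ or $\delta$.

Our hard inputs come from the pointer construction of \cite{RM99}, used as in \cite{GGKS20,GKRS19}. Let
\[
n=\lfloor\nu^{1/11}\rfloor\ge2^{10},\qquad m=n^{10},\qquad X=[m]^n,\qquad Y=\{-1,1\}^{[n]\times[m]} .
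\]
We identify $[n]\times[m]$ with a subset of $[\nu]$, and extend $y\in Y$ by ones when a vector of length $\nu$ is needed. For $x\in X$, $y\in Y$ and $S\subseteq[n]$, put
\[
y_x=(y_{1,x_1},\dots,y_{n,x_n})\in\{-1,1\}^n,\qquad \chi_{S,x}(y)=\prod_{i\in S}y_{i,x_i}.
\]
Expectations and norms on $Y$ refer to the uniform distribution.

The letter $z$ denotes a point of $\{-1,1\}^n$, and $z^S=\prod_{i\in S}z_i$. The degree of a function of $z$ is that of its multilinear expansion. A \emph{conical $D$-junta} is a sum of nonnegative functions, each depending on at most $D$ of the $z_i$. For a partial assignment $c\in\{-1,1\}^I$, where $I\subseteq[n]$, let
\[
Q(x,c)=\{y\in Y\mid y_{i,x_i}=c_i\text{ for all }i\in I\}.
\]
If $z$ extends $c$, then the indicator of $y_x=z$ is $\one_{Q(x,c)}\prod_{i\notin I}(1+z_iy_{i,x_i})/2$. Hence, for every $h\in\RR^Y$,
\begin{equation}\label{e-exp}
\EE[h\mid y_x=z]=2^{|I|}\sum_{S\subseteq[n]\setminus I}\EE\bigl[h\,\one_{Q(x,c)}\,\chi_{S,x}\bigr]\,z^S .
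\end{equation}

We use the following sum-of-squares lower bound.

\begin{theorem}[\cite{Gri01,Sch08}]\label{t-sos}
There is $\alpha\in(0,1)$ such that, for all large $n$, there are an unsolvable system $\Phi$ of equations $z_iz_jz_l=\pm1$, each in three distinct variables, and a linear functional $\pE$ on the real functions of $z$, with the following properties: $\pE1=1$; $\pE h^2\ge0$ whenever $\deg h\le\alpha n$; and $\pE\,\psi_C=0$ for every $C\in\Phi$, where $\psi_C$ is the indicator that $C$ is violated.
\end{theorem}

Taking square roots, we see that $\pE$ is nonnegative on conical $\alpha n$-juntas. Applied to $\psi_C\cdot(1\pm z^S)$, this gives
\begin{equation}\label{e-ideal}
\pE[\psi_Ch]=0\qquad\text{for all }C\in\Phi\text{ and }\deg h\le\alpha n-3 .
\end{equation}

For $x\in X$, let the input $\xi^x$ select the copy of $\Phi$ in which $z_i$ is replaced by $t_{(i,x_i)}$. For $y\in Y$, let $\zeta^y$ select all equations satisfied by $y$. Then $\XOR_\nu(\xi^x)=1$ and $\XOR_\nu(\zeta^y)=0$.

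We consider matrices indexed by $X\times Y$, and write $\circ$ for their entrywise product. Recall that the rank of $A\circ B$ is at most the product of the ranks. Call $A$ \emph{local} if there is $C\in\Phi$ such that $A(x,y)=0$ whenever $y_x$ satisfies $C$. Call $A$ \emph{admissible} if it has rank at most $n$ and is nonnegative or local.

\begin{fact}\label{f-local}
For every input position $\iota$, the matrix $\xi^x_\iota(1-\zeta^y_\iota)$ is local.
\end{fact}
\proof
The equation $\iota$ is a copy of at most one $C\in\Phi$. If $\xi^x$ selects it and $y$ violates it, then $y_x$ violates $C$.
\qed

\section{Scaling and decision trees}\label{s-scale}

The next lemma finds a single weight under which all functions in many given spaces are spread out.

\begin{lemma}\label{l-scale}
Let $U_1,\dots,U_M$ be subspaces of $\RR^Y$ whose dimensions sum to at most $R\ge1$, and let $\beta\in(0,1)$. There is $\rho:Y\to\RR_{\ge0}$ with $\Pr[\rho=0]\le\beta$ such that
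\[
\|\rho f\|_\infty\le\frac{2R^2}{\beta}\,\|\rho f\|_1\qquad\text{for all $j$ and all }f\in U_j .
\]
\end{lemma}
\proof
Put $\gamma=\beta/R$ and $\eta=\gamma/(2R)$. Start with $Y'=Y$. While some $f$ in some $U_j$ has a nonempty support in $Y'$ of probability at most $\gamma$, delete this support from $Y'$. Each deletion lowers the dimension of the restriction of $U_j$ to $Y'$. So there are at most $R$ deletions, and $\Pr[Y\setminus Y']\le\beta$.

Discard the spaces that vanish on $Y'$. For every other space, choose a basis of its restriction to $Y'$, and let $u_j(y)$ be the vector of values of this basis at $y$. For each unit vector $a$, the function $a^Tu_j$ is nonzero on a subset of $Y'$ of probability greater than $\gamma$. By compactness of the unit sphere, there is $\sigma\in(0,1]$ such that
\[
\Pr\bigl[y\in Y',\ (a^Tu_j(y))^2\ge\sigma\bigr]>\gamma
\]
for all $j$ and all unit vectors $a$. For positive definite matrices $B_j$ define
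\[
\Psi(B)=\EE\Bigl[\one_{Y'}\ln\Bigl(1+\sum_ju_j^TB_ju_j\Bigr)\Bigr]-\eta\sum_j\ln\det B_j .
\]
Let $\Lambda_+$ and $\Lambda_-$ be the largest and the smallest among the number $1$ and the eigenvalues of all the $B_j$. The expectation is at least $\gamma\ln(\sigma\Lambda_+)$, and $\sum_j\ln\det B_j\le R\ln\Lambda_++\ln\Lambda_-$. Therefore
\[
\Psi(B)\ge\gamma\ln\sigma+\tfrac\gamma2\ln\Lambda_++\eta\ln(1/\Lambda_-),
\]
and $\Psi$ attains its minimum at some positive definite $B$. Let
$\rho=(1+\sum_ju_j^TB_ju_j)^{-1/2}$ on $Y'$, and $\rho=0$ elsewhere. Stationarity gives $\EE[\rho^2u_ju_j^T]=\eta B_j^{-1}$. If $f=a^Tu_j$ on $Y'$, then at every point of $Y'$ the Cauchy--Schwarz inequality yields
\[
(\rho f)^2\le(a^TB_j^{-1}a)\,\rho^2u_j^TB_ju_j\le a^TB_j^{-1}a=\frac{\EE[(\rho f)^2]}{\eta}\le\frac{\|\rho f\|_\infty\|\rho f\|_1}{\eta}.
\]
As $1/\eta=2R^2/\beta$, the lemma follows.
\qed

We need two standard facts. The first is Auerbach's lemma.

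\begin{fact}\label{f-auer}
A finite-dimensional normed space has a basis of unit vectors in which every coordinate of every vector $g$ is at most $\|g\|$ in absolute value.
\end{fact}

\begin{fact}\label{f-level}
Let $g\in\RR^Y$ satisfy $\|g\|_1=1$ and $\|g\|_\infty\le2^{\kappa}$, where $\kappa\ge2$. Then the squares of the Fourier coefficients of $g$ of degree $s$ sum to at most $4\kappa^s$.
\end{fact}
\proof
Let $h$ be the degree $s$ part of $g$. Hypercontractivity \cite[Chapter~9]{OD14} gives $\|h\|_\kappa\le(\kappa-1)^{s/2}\|h\|_2$. Also $\|g\|_{\kappa/(\kappa-1)}\le\|g\|_\infty^{1/\kappa}\le2$. By H\"older's inequality, $\|h\|_2^2=\EE[gh]\le2\kappa^{s/2}\|h\|_2$.
\qed

\begin{lemma}\label{l-tree}
Let $1\le d\le n$ be an integer, and let $W_1,\dots,W_N$ be subspaces of $\RR^Y$ of dimension at most $n$, where $N\le n^d$. There is $\rho:Y\to\RR_{\ge0}$ with the following properties.
\begin{itemize}
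\item[(i)] If $Q\subseteq Y$ is a subcube with at most $d$ fixed coordinates, then $\rho\one_Q\neq0$, and $\|g\|_\infty\le n^{29d}\|g\|_1$ for all $j$ and all $g\in\rho\one_QW_j$.
\item[(ii)] For at least three quarters of all $x\in X$, every $j$ has a decision tree of depth at most $d$ in the variables $z_1,\dots,z_n$, each leaf $c\in\{-1,1\}^I$ of which satisfies
\begin{equation}\label{e-leaf}
\sum_{\emptyset\ne S\subseteq[n]\setminus I}\bigl|\EE[g\chi_{S,x}]\bigr|\le\tfrac12\|g\|_1\qquad\text{for all }g\in\rho\one_{Q(x,c)}W_j .
\end{equation}
\end{itemize}
\end{lemma}
\proof
There are at most $(2nm+1)^d\le n^{12d}$ subcubes as in (i). Apply Lemma~\ref{l-scale} to all the spaces $\one_QW_j$, with $R=n^{14d}$ and $\beta=2^{-d-1}$. Since $\Pr[Q]>\beta$ and $2R^2/\beta\le n^{29d}$, we get (i).

Fix $j$ and $c\in\{-1,1\}^I$ with $|I|\le d$. Call a nonempty set $S\subseteq[n]\setminus I$ \emph{heavy} for $(j,c,x)$ if some $g\in\rho\one_{Q(x,c)}W_j$ has $|\EE[g\chi_{S,x}]|>(4n)^{-|S|}\|g\|_1$. Let $x$ be uniformly random and $s=|S|$. We claim that, conditionally on any values of $(x_i)_{i\in I}$,
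\begin{equation}\label{e-heavy}
\Pr[S\text{ is heavy for }(j,c,x)]\le(64/n^3)^s .
\end{equation}
Indeed, the conditioning determines the space $\rho\one_{Q(x,c)}W_j$. Take a basis of it as in Fact~\ref{f-auer}, for the norm $\|\cdot\|_1$. If $S$ is heavy, then one of the at most $n$ basis functions $g$ has $|\EE[g\chi_{S,x}]|>(4n)^{-s}/n$. Since $n^{29d}\le2^{n^2}$, Fact~\ref{f-level} applies to these functions with $\kappa=n^2$. Different values of $(x_i)_{i\in S}$ give different characters $\chi_{S,x}$. So at most
\[
n\cdot4n^{2s}\cdot n^2(4n)^{2s}\le(64n^7)^s
\]
of the $n^{10s}$ values make $S$ heavy. This proves \eqref{e-heavy}.

Grow the tree for $j$ from the empty assignment. At a node $c$, stop if no set is heavy for $(j,c,x)$. Otherwise query all the variables of one heavy set. Declare failure if this brings the number of queried variables above $d$. A node where we stop satisfies \eqref{e-leaf}, because $\sum_{S\ne\emptyset}(4n)^{-|S|}\le e^{1/4}-1<\frac12$.

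A failure yields disjoint nonempty sets $S_1,\dots,S_l$ of total size $s>d$ and an assignment to their union, such that $|S_1\cup\dots\cup S_{l-1}|\le d$ and each set is heavy for the assignment to the preceding ones. For given $s$ there are at most $n^s2^s2^s$ choices of the sets and the assignment. By \eqref{e-heavy}, applied $l$ times, each choice has this property with probability at most $(64/n^3)^s$. As $256/n^2\le1/(4n)$, the probability that some tree fails is at most
$n^d\sum_{s>d}(4n)^{-s}\le\frac14$.
\qed

\section{Removing the error term}\label{s-exact}

For nonnegative $f\in W_j$, Lemma~\ref{l-tree} shows that the expansion \eqref{e-exp} of $\EE[\rho f\mid y_x=z]$ is dominated on every leaf by its constant term. The expansion may still contain small terms of high degree, on which we have no control of $\pE$. We now cancel all of these terms, for all $f$ at once, by a small change of $\rho$.

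\begin{lemma}\label{l-exact}
Under the assumptions of Lemma~\ref{l-tree}, there are $x\in X$ and $\omega\in\RR^Y$ such that the linear map
\[
(Tf)(z)=\EE[\omega f\mid y_x=z]
\]
has the following properties, for all $j$ and all $f\in W_j$:
\begin{itemize}
\item[(i)] $\deg Tf\le9d$;
\item[(ii)] if $f\ge0$, then $Tf$ is a conical $10d$-junta;
\item[(iii)] if $f>0$ everywhere, then $Tf-\eps$ is a conical $10d$-junta for some $\eps>0$.
\end{itemize}
\end{lemma}
\proof
Take $\rho$ from Lemma~\ref{l-tree}. Let $Z\subseteq\RR^Y$ be spanned by the functions
\[
\rho f\,\chi_{[n]\setminus S,\,x'}\qquad\text{with }f\in W_1+\dots+W_N,\quad|S|>9d,\quad x'\in X .
\]
For a given $S$ there are only $m^{n-|S|}$ different characters $\chi_{[n]\setminus S,x'}$. Thus
\[
\dim Z\le n^{d+1}\sum_{s>9d}n^sm^{n-s}\le n^{d+1}n^{-81d}m^n\le n^{-79d}m^n .
\]
Let $\Pi$ be the orthogonal projection onto $Z$. The $m^n$ functions $\chi_x:=\chi_{[n],x}$ are orthonormal, so $\sum_x\|\Pi\chi_x\|_2^2\le\dim Z$. Hence at least half of all $x$ satisfy $\|\Pi\chi_x\|_2\le n^{-39d}$. Fix such an $x$ for which the trees of Lemma~\ref{l-tree}(ii) exist, and put
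\[
q=\chi_x\cdot(\chi_x-\Pi\chi_x),\qquad\omega=q\rho .
\]
Since $\chi_x^2=1$, we have $\|q-1\|_1\le\|q-1\|_2\le n^{-39d}$. For $f\in W_j$ and $|S|>9d$,
\[
\EE[\omega f\chi_{S,x}]=\EE\bigl[(\chi_x-\Pi\chi_x)\,\rho f\chi_{[n]\setminus S,\,x}\bigr]=0 .
\]
By \eqref{e-exp} with $I=\emptyset$, this proves (i).

Now let $f\ge0$, let $c\in\{-1,1\}^I$ be a leaf of the tree for $j$, and put $g=\rho f\one_{Q(x,c)}\ge0$. For $z$ extending $c$, \eqref{e-exp} reads
\[
(Tf)(z)=2^{|I|}\sum_{S\subseteq[n]\setminus I}a_Sz^S,\qquad a_S=\EE[qg\chi_{S,x}].
\]
Fixing variables does not raise the degree, so $a_S=0$ for $|S|>9d$. There are at most $2n^{9d}$ other sets $S$, and for each of them Lemma~\ref{l-tree}(i) gives
\[
\bigl|a_S-\EE[g\chi_{S,x}]\bigr|\le\|q-1\|_1\|g\|_\infty\le n^{-10d}\,\EE g .
\]
These errors sum to at most $\frac14\EE g$. Together with \eqref{e-leaf}, this shows that
\[
\eps_c:=a_\emptyset-\sum_{S\ne\emptyset}|a_S|\ge\tfrac14\EE g\ge0 .
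\]
On the leaf $c$ we can therefore write
\[
(Tf)(z)=2^{|I|}\Bigl(\eps_c+\sum_{0<|S|\le9d}\bigl(|a_S|+a_Sz^S\bigr)\Bigr),
\]
where each summand is a nonnegative function of at most $9d$ variables. Multiplying by the indicator of the leaf and summing over the leaves, we obtain (ii). If $f>0$, then $\EE g>0$ at every leaf by Lemma~\ref{l-tree}(i), and (iii) holds with $\eps=\min_c\eps_c$.
\qed

From here to the end of Section~\ref{s-xor}, let $d=\lfloor(\alpha n-3)/10\rfloor$. Note that $n^d=2^{\Omega(n\log n)}$ exceeds $2^{\nu^{1/11}}$ by a factor superpolynomial in $\nu$.

\begin{proposition}\label{p-sum}
Let $A_1,\dots,A_N$ be admissible matrices with $A_1+\dots+A_N=0$, and let all entries of $A_1$ be positive. Then $N>n^d$.
\end{proposition}
\proof
Suppose that $N\le n^d$. Apply Lemma~\ref{l-exact} with $W_j$ the row space of $A_j$, and let $f_j=A_j(x,\cdot)$ for the resulting $x$. If $A_j$ is nonnegative, then $\pE\,Tf_j\ge0$ by (ii), and $\pE\,Tf_1>0$ by (iii). If $A_j$ is local, with equation $C$, then $(Tf_j)(z)=0$ whenever $z$ satisfies $C$. So $Tf_j=\psi_C\,Tf_j$, and $\pE\,Tf_j=0$ by (i) and \eqref{e-ideal}. Hence $\sum_j\pE\,Tf_j>0$, which contradicts $\sum_jf_j=0$.
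\qed

\begin{remark}\label{r-rank}
For $f=\XOR_\nu$, let $M_f(\xi,\zeta)=\sum_\iota\xi_\iota(1-\zeta_\iota)$, where $f(\xi)=1$ and $f(\zeta)=0$. For \emph{every} $\eps\in(0,1]$, the nonnegative rank of $M_f-\eps J$ exceeds $2^{\nu^{1/11}}$. Indeed, restrict a decomposition into nonnegative rank-one matrices to $X\times Y$, and apply Proposition~\ref{p-sum} to its terms, to $\eps J$, and to the $O(\nu^3)$ local matrices $-\xi^x_\iota(1-\zeta^y_\iota)$.
\end{remark}

\section{Lower bounds for parity equations}\label{s-xor}

For convex programs, the identity needed in Proposition~\ref{p-sum} comes from duality, as in \cite{Yan91,OP19,Hru20}.

\medskip
\proofof{t-convex}
Let the program have $N$ constraints and dimension $k\le\nu^{1/12}\le n-1$. For each $x$, choose a point $s^x$ that is feasible for the input $\xi^x$. Let $K'_j\subseteq K_j$ be the convex hull of the points $L_j(s^x)$, over those $x$ for which $\xi^x$ keeps constraint $j$. This is a polytope, possibly empty.

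For each $y$, the conditions $L_j(s)\in K_j'$, over the $j$ kept by $\zeta^y$, form an infeasible finite system of linear inequalities. By Farkas' lemma there are affine functions $\varphi^y_j$ on $\RR^k$, nonnegative on $K'_j$, such that $\sum_j\varphi_j^y(L_j(s))=-1$ for all $s$. Here $\varphi_j^y=0$ if $\zeta^y$ drops $j$. The matrices $A_j(x,y)=\varphi^y_j(L_j(s^x))$ have rank at most $k+1\le n$, and $J+\sum_jA_j=0$.

If $j$ has no label, then $A_j\ge0$. If $j$ has label $\iota$, split $A_j$ into $(1-\xi^x_\iota)A_j(x,y)$ and $\xi^x_\iota A_j(x,y)$. Neither part has larger rank than $A_j$. The first is nonnegative. The second vanishes unless $\xi^x_\iota=1$ and $\zeta^y_\iota=0$, so it is local by Fact~\ref{f-local}. Proposition~\ref{p-sum} gives $2N+1>n^d$.
\qed

Call a matrix \emph{additive} if it is the sum of a function of $x$ and a function of $y$. An additive matrix has rank at most two, and its entrywise exponential has rank one. This is how the softmax enters the next lemma.

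\begin{lemma}\label{l-soft}
Consider a finite nonempty digraph, possibly with loops and parallel arcs. Let every vertex $v$ have an additive matrix $\Delta_v$, and every arc $e$ a nonnegative matrix $P_e$ of rank at most two. Suppose that, for every $v$,
\begin{equation}\label{e-super}
\sum_{e=(v,u)}P_e\circ(\Delta_u-\Delta_v)=\eta_vJ+\sum_jA_{v,j},
\end{equation}
where $\eta_v>0$ and the $A_{v,j}$ are admissible. Then the total number of vertices, arcs and matrices $A_{v,j}$ exceeds $n^d$.
\end{lemma}
\proof
Let $\kappa$ be an upper bound on the entries of all the $P_e$. For $b>1$, put $F_v(x,y)=b^{\Delta_v(x,y)}$. For an arc $e=(v,u)$, put
\[
H_e=\kappa F_u-(\ln b)\,F_v\circ P_e\circ(\Delta_u-\Delta_v).
\]
This matrix has rank at most five. Entrywise it equals $F_v\cdot(\kappa\exp(t)-P_et)$, where $t=(\ln b)(\Delta_u-\Delta_v)$, so it is nonnegative. Summing over the arcs and using \eqref{e-super}, we get
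\[
\sum_v\bigl(\eta_v\ln b-\kappa\,\mathrm{indeg}(v)\bigr)F_v+\sum_eH_e+\sum_{v,j}(\ln b)\,F_v\circ A_{v,j}=0 .
\]
The matrices $F_v\circ A_{v,j}$ are admissible, because $F_v$ is positive and has rank one. For large $b$ all terms of the first sum are positive, and Proposition~\ref{p-sum} applies.
\qed

\proofof{t-games}
Take $\lambda$ and $\delta$ as in \eqref{e-gap}, and abbreviate $\xi=\xi^x$, $\zeta=\zeta^y$. Put $\Delta_v(x,y)=w_\xi(v)-w_\zeta(v)$. Consider the matrix game of Theorem~\ref{t-disc} at a position $v$. Let $\sigma^x$ be an optimal mixed action of \Max\ for the input $\xi$, and $\tau^y$ an optimal mixed action of \Min\ for the input $\zeta$. Then $\sigma^x$ earns $w_\xi(v)+g^x(a')$ against $a'$ for the input $\xi$, and $\tau^y$ concedes $w_\zeta(v)-h^y(a)$ against $a$ for the input $\zeta$, where $g^x,h^y\ge0$.

For a move $e=(v,a,a',u)$, let $R_e(x,y)=\sigma^x(a)\tau^y(a')p(e)$. These matrices are nonnegative and have rank at most one, and their sum over the moves from $v$ is $J$. Average the earnings of $\sigma^x$ with respect to $\tau^y$, average the concessions of $\tau^y$ with respect to $\sigma^x$, and subtract. With sums over the moves $e=(v,a,a',u)$ from $v$, the result is, at every entry $(x,y)$,
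\begin{align}
\lambda\sum_eR_e\Delta_u-\Delta_v={}&\sum_{a'}g^x(a')\tau^y(a')+\sum_a\sigma^x(a)h^y(a)\notag\\
&+(1-\lambda)\sum_eR_e\cdot\bigl(r_\zeta(e)-r_\xi(e)\bigr).\label{e-shap}
\end{align}
The terms of the first two sums on the right are nonnegative and have rank at most one. With $\iota=\iota(e)$ we have
\[
r_\zeta(e)-r_\xi(e)=r_1(e)(1-\xi_\iota)\zeta_\iota-r_1(e)\xi_\iota(1-\zeta_\iota).
\]
So, by Fact~\ref{f-local}, each term of the last sum splits into two admissible matrices.

Form a digraph on $V$ with an arc of weight $\lambda R_e$ for each move $e$, and an arc of weight $(1-\lambda)J$ from each position to $v_0$. The left-hand side of \eqref{e-super} is then that of \eqref{e-shap} plus
\[
(1-\lambda)\Delta_{v_0}=(1-\lambda)\delta J+(1-\lambda)(\Delta_{v_0}-\delta J).
\]
The last matrix is admissible by \eqref{e-gap}. Thus Lemma~\ref{l-soft} applies, with at most $|E|$ vertices, $2|E|$ arcs and $5|E|$ admissible matrices. It gives $8|E|>n^d$.
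\qed

We turn to refutations. The lines of an $\LS_+$ derivation are affine inequalities $\ell\ge0$ in $0/1$ variables $t_1,\dots,t_k$. The initial lines are $t_i\ge0$, $1-t_i\ge0$, and, for each clause, the inequality stating that the sum of its literals minus one is nonnegative. A further line $\ell\ge0$ may be added if there is a polynomial identity
\begin{equation}\label{e-ls}
\ell=\sum_jc_jh_j\ell_j+\sum_jg_j^2+\sum_ic'_i(t_i^2-t_i).
\end{equation}
Here the $\ell_j\ge0$ are earlier lines, $c_j\ge0$, $c_i'\in\RR$, each $h_j$ is $1$, $t_i$ or $1-t_i$, and the $g_j$ are affine. Lines may be reused freely. A refutation ends with $-1\ge0$. By Carath\'eodory's theorem for cones, we may assume that the first two sums in \eqref{e-ls} together have at most $M=(k+1)^2$ terms.

\medskip
\proofof{t-ls}
The formula has $k=2nm$ variables $s_{ij}$ and $t_{ij}$, where $i\in[n]$ and $j\in[m]$. It contains the clauses $\bigvee_js_{ij}$ for $i\in[n]$. For each equation of $\Phi$, in the variables $z_{i_1},z_{i_2},z_{i_3}$, and for all $j_1,j_2,j_3\in[m]$, it contains four clauses of width six. These state that if $s_{i_1j_1}=s_{i_2j_2}=s_{i_3j_3}=1$, then the three signs $1-2t_{i_lj_l}$ satisfy the equation. The formula has $O(\nu^3)$ clauses, and it is unsatisfiable because $\Phi$ is.

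Substitute $s_{ij}=\one[x_i=j]$ and $t_{ij}=(1-y_{ij})/2$. Every affine function becomes an additive matrix, and we claim that every line $v$ of a refutation satisfies
\begin{equation}\label{e-line}
\ell_v=\sum_{e=(v,u)}R_e\circ\ell_u+\sum_jB_{v,j},
\end{equation}
with at most $M$ terms in all. Here the arcs $e$ lead to earlier lines, the $R_e$ are nonnegative of rank at most one, and the $B_{v,j}$ are admissible. For a derived line this is \eqref{e-ls}, since the square of an additive matrix is nonnegative and has rank at most three. For a clause of width six, let $D$ be the indicator that the clause is false. It is local and has rank at most one, and $\ell_v=(\ell_v+D)-D$ with $\ell_v+D\ge0$. The other initial lines are nonnegative. This proves the claim.

Choose numbers $\beta_v>0$ from the last line to the first. For the last line take $\beta_v=2$. For an earlier line $u$, take $\beta_u$ so large that all entries of $P_e:=(\beta_v/\beta_u)R_e$ are at most $1/(2M)$, for every arc $e=(v,u)$. Put $\Delta_v=-\beta_v\ell_v-J$. By \eqref{e-line},
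\begin{equation}\label{e-line2}
\sum_{e=(v,u)}P_e\circ\Delta_u-\Delta_v=\Bigl(J-\sum_{e=(v,u)}P_e\Bigr)+\sum_j\beta_vB_{v,j}.
\end{equation}
As at most $M$ arcs leave $v$, we have
\begin{equation}\label{e-rest}
J-\sum_{e=(v,u)}P_e=\eta_vJ+\sum_{e=(v,u)}\Bigl(\frac{J}{2M}-P_e\Bigr)\qquad\text{with }\eta_v\ge\tfrac12 .
\end{equation}
Each term on the right of \eqref{e-rest} is nonnegative and has rank at most two.

Add a vertex $0$ with $\Delta_0=0$, and join $v$ to $0$ by one arc for each of these terms, with the term as its weight. The weights leaving $v$ now sum to $J$, so \eqref{e-line2} and \eqref{e-rest} give \eqref{e-super} at $v$. Finally, join $0$ to the last line by an arc of weight $J$. The last line has $\Delta_v=J$, so \eqref{e-super} holds at $0$ too. If the refutation has $L$ lines, Lemma~\ref{l-soft} gives $7ML>n^d$.
\qed

\section{A lower bound for BWR-games and convex hulls}

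The function $\HULL_\nu$ is computed by the program
\[
s_a\ge0,\qquad\sum_as_a=1,\qquad\sum_as_a\,a=0,\qquad s_a\le0\ \text{ (with label $a$)},
\]
where $a$ ranges over the input vectors. This proves the second statement of Theorem~\ref{t-bwr}. For the first, we replace $\Phi$ by a system that is refuted by adding up its inequalities, but is locally consistent. Such flow systems appear in \cite{AR03}, and Claim~\ref{cl-safe} is the width argument of \cite{BW01} in the form of \cite{AD08}.

Let $k=\lfloor n/15\rfloor$, and now let $d=\lfloor k/56\rfloor$. For large $k$ there is a simple $30$-regular graph $H$ on $k$ vertices with second eigenvalue at most $11$, since $2\sqrt{29}<11$ \cite{Fri08}. Every set $A$ of at most $k/7$ vertices then has at least $19|A|(1-|A|/k)\ge16|A|$ boundary edges. Let the first $15k$ variables $z_i$ encode an orientation of the edges. The \emph{constraint} of a vertex requires that at least $16$ of its edges point outward. It reads $a^Tz>0$, where $a$ is the signed incidence vector of the vertex. These $k$ vectors sum to zero.

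Let $\xi^x$ select these $k$ vectors, with coordinate $i$ moved to $(i,x_i)$. Let $\zeta^y$ select all input vectors that have positive inner product with $y$. Then $\HULL_\nu(\xi^x)=1$ and $\HULL_\nu(\zeta^y)=0$. As in Fact~\ref{f-local}, for every $\iota$ there is a constraint $C_\iota$ such that $\xi^x_\iota\le\zeta^y_\iota$ whenever $y_x$ satisfies $C_\iota$.

A partial assignment $c$ \emph{conflicts} with a vertex set $A$ if no extension of $c$ satisfies all the constraints of $A$. Call $c$ \emph{safe} if it assigns at most $4d$ variables and conflicts with no set of at most $k/7$ vertices. Restrictions of safe assignments are clearly safe.

\begin{claim}\label{cl-safe}
The empty assignment is safe. A safe assignment of fewer than $4d$ variables has a safe extension to any further variable.
\end{claim}
\proof
Let $A$ be an inclusion-minimal set in conflict with some $c$, and let $|A|\le k/7$. Then $A\neq\emptyset$. No vertex of $A$ has $16$ boundary edges unassigned by $c$. Otherwise we could satisfy the rest of $A$, by minimality, and then orient these edges outward. So $c$ assigns at least $16|A|-15|A|=|A|$ variables. This proves the first statement. If both extensions in the second statement were unsafe, they would conflict with two sets of size at most $4d$. The original assignment would conflict with their union, which has size at most $8d\le k/7$.
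\qed

Consider a monotone BWR-game computing $\HULL_\nu$, with $\lambda$ and $\delta$ as in \eqref{e-gap}. Order the moves leaving each position, and let $j(e)\ge1$ be the place of $e$ in this order. Let $e^-$ be the move preceding $e$; when $j(e)=1$, all terms with $e^-$ below are omitted. Let $e^+$ be the last move leaving the head of $e$, and let $e_0$ be the last move leaving $v_0$.

\begin{claim}\label{cl-climb}
There are positive rank-one matrices $F_e$, $e\in E$, such that
\[
F_e\le\tfrac1{10}\bigl(F_{e^-}+F_{e^+}+F_{e_0}\bigr)
\]
at every entry $(x,y)$ for which $y_x$ satisfies $C_{\iota(e)}$.
\end{claim}
\proof
Let $e$ leave $v$. Consider the numbers $(1-\lambda)r_\xi(e')+\lambda w_\xi(u)$ for the first $j(e)$ moves $e'=(v,u)$. Let $h_\xi(e)$ be their maximum, minimum, or average with weights proportional to $p(e')$, according as $v$ is white, black or random. For the last move from $v$ we have $h_\xi(e)=w_\xi(v)$. Hence $h_\xi(e)$ is the maximum, the minimum, or a fixed convex combination of $h_\xi(e^-)$ and $(1-\lambda)r_\xi(e)+\lambda h_\xi(e^+)$.

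Put $\Delta_e(x,y)=h_{\xi^x}(e)-h_{\zeta^y}(e)$. At the entries in question $r_{\xi^x}(e)\le r_{\zeta^y}(e)$, and so
\[
\Delta_e\le\max\{\Delta_{e^-},\lambda\Delta_{e^+}\}.
\]
Let $\eta=(1-\lambda)\delta/|E|$ and $\Gamma_e=\Delta_e-\eta j(e)$. If $\Delta_e\le\Delta_{e^-}$, then $\Gamma_{e^-}\ge\Gamma_e+\eta$. Otherwise, let $e'$ be the one of $e^+$ and $e_0$ with the larger value of $\Delta$. Then $\Delta_{e'}\ge\delta$ by \eqref{e-gap}, and
\[
\Gamma_{e'}\ge\Delta_{e'}-(1-\lambda)\delta\ge\lambda\Delta_{e'}\ge\Delta_e\ge\Gamma_e+\eta .
\]
So $F_e=b^{\Gamma_e}$ with $b=10^{1/\eta}$ has the required property.
\qed

\proofof{t-bwr}
Suppose that $|E|\le n^d$. Apply Lemma~\ref{l-tree} to the row spaces of the $F_e$, and fix $x$ as in its part (ii). Put $\phi_e(z)=\EE[\rho F_e(x,\cdot)\mid y_x=z]$. For a leaf $c$ of the tree of $e$, put $\bar\phi_e(c)=\EE[\rho F_e(x,\cdot)\mid Q(x,c)]$, which is positive by part (i). By \eqref{e-exp} and \eqref{e-leaf},
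\begin{equation}\label{e-flat}
\tfrac12\bar\phi_e(c)\le\phi_e(z)\le\tfrac32\bar\phi_e(c)\qquad\text{for all $z$ extending $c$}.
\end{equation}
By Claim~\ref{cl-safe}, every tree has a safe leaf. Choose a move $e$ and a safe leaf $c$ of its tree for which $\bar\phi_e(c)$ is largest, and call this number $\phi^*$. Using Claim~\ref{cl-safe} again, extend $c$ by at most $3d$ variables to a safe assignment that reaches leaves of the trees of $e^-$, $e^+$ and $e_0$. These leaves are safe. By safety, the assignment extends to a point $z$ that satisfies $C_{\iota(e)}$. Since $\rho\ge0$, Claim~\ref{cl-climb} and \eqref{e-flat} give
\[
\tfrac12\phi^*\le\phi_e(z)\le\tfrac1{10}\bigl(\phi_{e^-}(z)+\phi_{e^+}(z)+\phi_{e_0}(z)\bigr)\le\tfrac9{20}\phi^* .
\]
This contradicts $\phi^*>0$. Therefore $|E|>n^d>2^{\nu^{1/11}}$.
\qed

\begin{remark}
The proofs of Theorems~\ref{t-games} and~\ref{t-bwr} use the mean payoff only through \eqref{e-gap}, so both theorems also hold for discounted games with any discount factor. Monotone dependence on the input is essential, since both functions have Boolean circuits of polynomial size. We do not know whether Theorem~\ref{t-convex} extends to semidefinite constraints of unrestricted order, with the order counted in the size.
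\end{remark}

\end{document}
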